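# Convergence and uniqueness balls for Newton's method on non-Abelian Lie groups under radius and center Lipschitz conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang and Li (2007) obtained, on Abelian Lie groups, the convergence radius $2/(3L)$ of Newton's method under the radius Lipschitz condition, and Kantorovich's uniqueness radius $r_2$ under the center Lipschitz condition. We ask what becomes of these radii on a connected Lie group with an arbitrary left-invariant metric. The answer depends on the largest geodesic curvature $\kappa$ of the one-parameter subgroups. The optimal convergence radius is always at least $1/(2L)$, and it equals $2/(3L)-\kappa^2/[162(1-\ln 2)L^3]+o(L^{-3})$ as $L\to\infty$. Hence $2/(3L)$ is valid for all $L$ exactly when the metric is bi-invariant. In balls formed by one-parameter subgroups, $r_2$ is valid on every group. In Riemannian balls, for $\kappa>0$, a fixed Kantorovich parameter $\lambda<1/2$ and all large $L$, it is valid if $\lambda>3/8$ and invalid if $\lambda<3/8$. The leading term of the loss is also found.

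**Key words:** Newton's method, Lie group, Convergence ball, Uniqueness ball, Bi-invariant metric

## INTRODUCTION

Equations whose unknown lies in a Lie group occur in eigenvalue problems, in constrained optimization and in implicit integrators. Mahony (1996) and Owren and Welfert (2000) treated them by versions of Newton's method that move along one-parameter subgroups, and proved local convergence.

In Banach spaces two radii are classical. If the normalized derivative has Lipschitz constant $L$, Newton's method converges within distance $2/(3L)$ of a zero (Traub and Woźniakowski, 1979). If the first step has length $\beta$ and $\lambda=L\beta<1/2$, the zero is unique within distance $r_2=(1+\sqrt{1-2\lambda})/L$ of the initial point (Kantorovich and Akilov, 1982). The first statement needs the Lipschitz condition only along rays from the zero (Wang, 2000). The second needs it only between the center and a variable point.

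Wang and Li (2007, Theorems 1 and 4) carried both statements, with these weak hypotheses, to Abelian Lie groups. On general groups they proved uniqueness around a known zero, and semi-local convergence under a Lipschitz condition between two variable points. Non-Abelian groups were studied further under two-point conditions and the $\gamma$-condition in (Li *et al.*, 2009; Wang and Li, 2011; He *et al.*, 2013a; 2013b). Argyros and Hilout (2015) enlarged earlier convergence balls by finer estimates. These works give sufficient conditions. We know of none that decides whether non-commutativity really destroys the classical radii under the weak hypotheses.

We show that it can, and we measure the loss. It is governed by the largest geodesic curvature $\kappa$ of the one-parameter subgroups, which vanishes exactly for bi-invariant metrics.

Theorems 1 and 3 hold for every group and every $L$. They give the convergence radius $1/(2L)$, and they remove commutativity from the uniqueness theorem of Wang and Li without changing its constants. Both use the fact that the center Lipschitz condition itself bounds the Lie bracket. Theorems 2 and 4 concern a fixed metric and $L\to\infty$, that is, small balls. They give matching upper and lower bounds for the loss, and reveal the threshold $\lambda=3/8$ for uniqueness in Riemannian balls. Our counterexamples concern the radius and center conditions only. No claim is made about the two-point condition.

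## NOTIONS AND PRELIMINARIES

Let $G$ be a connected Lie group of finite dimension at least two, with identity $e$ and Lie algebra $\mathcal G$. Fix an inner product on $\mathcal G$, and let $d$ be the distance of the associated left-invariant metric. Put
$$C_r(y)=\{y\exp u:\|u\|\le r\},\qquad B(y,r)=\{x:d(x,y)\le r\},$$
so that $C_r(y)\subset B(y,r)$. For a $C^1$ map $f:G\to\mathcal G$ write $\mathrm df_x(u)=\frac{\mathrm d}{\mathrm dt}f(x\exp tu)|_{t=0}$. Newton's method is
$$x_{n+1}=x_n\exp[-\mathrm df_{x_n}^{-1}f(x_n)].\tag{1}$$

**Definition 1** (Wang and Li, 2007) Let $L,r>0$ and let $\mathrm df_{x_0}$ be invertible. The *center Lipschitz condition in $C_r(x_0)$*, the *radius Lipschitz condition in $C_r(x_0)$* and the *center Lipschitz condition in $B(x_0,r)$* are, respectively,
$$\|\mathrm df_{x_0}^{-1}(\mathrm df_{x_0\exp u}-\mathrm df_{x_0})\|\le L\|u\|,\qquad \|u\|\le r,\tag{2}$$
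$$\|\mathrm df_{x_0}^{-1}(\mathrm df_{x_0\exp u}-\mathrm df_{x_0\exp \tau u})\|\le (1-\tau)L\|u\|,\qquad \|u\|\le r,\ \tau\in[0,1],\tag{3}$$
$$\|\mathrm df_{x_0}^{-1}(\mathrm df_{x}-\mathrm df_{x_0})\|\le L\,d(x_0,x),\qquad x\in B(x_0,r).\tag{4}$$

Each of Eqs.(3) and (4) implies Eq.(2). In proofs we replace $f$ by $\mathrm df_{x_0}^{-1}f(x_0\,\cdot)$, so that the center is $e$ and $\mathrm df_e=I$.

The letter $\omega$ always denotes a unit vector, and $b\otimes a$ is the map $x\mapsto\langle a,x\rangle b$. Define
$$k(u)=(\operatorname{ad}u)^*u,\qquad \kappa=\max_\omega\|k(\omega)\|.$$
Then $k(u)\perp u$ and
$$|\langle[a,b],b\rangle|=|\langle k(b),a\rangle|\le\kappa\|a\|\|b\|^2.\tag{5}$$
By the Koszul formula, the covariant acceleration of $\exp t\omega$ is the left translate of $-k(\omega)$. Moreover, $\kappa=0$ if and only if every $\operatorname{ad}a$ is skew, that is, the metric is bi-invariant. In that case the geodesics are translates of one-parameter subgroups, and $B(y,r)=C_r(y)$.

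A curve $\exp w(t)$ has left-trivialized velocity $\Phi(w)w'$ and right-trivialized velocity $\Phi(-w)w'$, where $\Phi(w)=\int_0^1\mathrm e^{-\tau\operatorname{ad}w}\mathrm d\tau$ (Varadarajan, 1984). If $\|\operatorname{ad}w\|<2\pi$, then $\Phi(w)$ has the inverse
$$\Theta(w)=I+\tfrac12\operatorname{ad}w+\sum_{j\ge1}\frac{B_{2j}}{(2j)!}(\operatorname{ad}w)^{2j},\tag{6}$$
where the $B_{2j}$ are the Bernoulli numbers.

**Lemma 1** If some $f$ satisfies Eq.(2) for some $r>0$, then $\|[a,b]\|\le2L\|a\|\|b\|$ for all $a,b\in\mathcal G$. In particular, $\kappa\le 2L$.

**Proof** It is enough to take $a,b$ orthonormal. Let $w(t)=\delta(a\cos t+b\sin t)$. The loop $\exp w(t)$ has left-trivialized velocity $\nu=w'-\frac12\delta^2[a,b]+O(\delta^3)$, and $\int_0^{2\pi}\mathrm df_{\exp w}(\nu)\,\mathrm dt=0$. Hence
$$\pi\delta^2\|[a,b]\|+O(\delta^3)=\Big\|\int_0^{2\pi}(I-\mathrm df_{\exp w})\nu\,\mathrm dt\Big\|\le2\pi L\delta^2+O(\delta^3).$$
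Let $\delta\to0$. □

The next lemma is the classical comparison of chord and arc. We need its error term to be proportional to $\|k(\omega)\|^2$.

**Lemma 2** Uniformly in $\omega$, as $t\to0^+$,
$$d(e,\exp t\omega)=t-\tfrac1{24}\|k(\omega)\|^2t^3(1+O(t)).$$

**Proof** Put $\gamma(t)=\exp t\omega$ and $k=k(\omega)$. Let $V$ and $H$ be the gradient and Hessian of $d(e,\cdot)^2/2$ at $\gamma(t)$. Then $HV=V$ and $H=I+O(t^2)$. The field $Z=t\gamma'-V$ vanishes at $0$ and satisfies
$$\nabla_tZ=t\nabla_t\gamma'+(I-H)Z/t.$$
Since $\nabla_t\gamma'$ is the left translate of $-k$, its covariant derivative is $O(\|k\|)$. Gronwall's inequality therefore gives $Z=\frac12t^2\nabla_t\gamma'+O(t^3\|k\|)$.

As $\nabla_t\gamma'\perp\gamma'$, the angle $\phi$ between $\gamma'$ and $V=t\gamma'-Z$ is acute, with $\sin\phi=\frac12t\|k\|(1+O(t))$. Now integrate $\frac{\mathrm d}{\mathrm dt}d(e,\gamma(t))=\cos\phi$. □

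We shall use the scaled quantities
$$\varepsilon=1/L,\quad F(w)=\varepsilon^{-1}f(\exp\varepsilon w),\quad A(w)=\mathrm df_{\exp\varepsilon w},\quad D(w)=\varepsilon^{-1}d(e,\exp\varepsilon w).\tag{7}$$
Eq.(3) says that $t\mapsto A(t\omega)$ is 1-Lipschitz, and Eq.(4) says that $\|A(w)-I\|\le D(w)$. For small $\varepsilon$ and bounded $w$ we have $A(w)=F'(w)\Theta(\varepsilon w)$. Conversely, let $F$ be a $C^1$ map on $\|w\|<T\le3$ and let $\varepsilon$ be small. After a cut-off, $F$ defines a $C^1$ map $f$ on $G$ satisfying Eq.(7) on any prescribed smaller ball.

Every nonlinear term of the Baker-Campbell-Hausdorff series contains the bracket of its two arguments. So, for bounded $a,b$ and small $\varepsilon$,
$$a\star b:=\varepsilon^{-1}\log(\exp\varepsilon a\,\exp\varepsilon b)=a+b+\tfrac\varepsilon2[a,b]+O(\varepsilon^2\|[a,b]\|).\tag{8}$$
Error terms may depend on the metric and on parameters fixed before $\varepsilon$. They never depend on $f$, $t$ or $\omega$.

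Both families of counterexamples come from one construction. Fix a smooth function $\varphi:[0,\pi]\to[0,\pi/2]$ with $\varphi(\psi)=\psi^2$ near $0$, $0\le\varphi'<2$, and $\varphi=\pi/2$ on $[\pi/3,\pi]$. Given $\omega_0$, let $\psi$ be the angle between $\omega$ and $\omega_0$, and put $\zeta(\omega)=\cos\varphi(\psi)$. With $\nabla$ now the spherical gradient, there is $c>0$ such that
$$1-\zeta^2-\tfrac14\|\nabla\zeta\|^2=(1-\tfrac14\varphi'^2)\sin^2\varphi\ge c\psi^4,\qquad\nabla\zeta=O(\psi^3).\tag{9}$$

**Lemma 3** Let $\omega_0,b$ be unit vectors and $g$ a smooth function on $[0,T]$, all possibly depending on $\varepsilon$. Assume that $b-\omega_0=O(\varepsilon)$, $g(0)=g'(0)=0$ and $g''=1+O(\varepsilon^2)$. Put
$$F_0(t\omega)=t\omega-g(t)\zeta(\omega)b,\qquad A_0(w)=F_0'(w)\Theta(\varepsilon w).$$
Then $F_0$ is $C^1$, $A_0(0)=I$, and, uniformly in $\omega$ and $0<t\le T$,
$$\|\partial_tA_0(t\omega)\|^2\le g''(t)^2+\varepsilon^2\kappa^2(t-\tfrac12)^2+o(\varepsilon^2),\tag{10}$$
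$$t^{-2}\|A_0(t\omega)-I\|^2\le (g'(t)/t)^2+\tfrac14\varepsilon^2\kappa^2(t-1)^2+o(\varepsilon^2).\tag{11}$$

**Proof** We have $F_0'=I-b\otimes y$, where $y=g'\zeta\omega+(g/t)\nabla\zeta=O(t)$. This gives the first two assertions. Let $\Pi$ be the orthogonal projection onto $b^\perp$, and write $\Theta=\Theta(\varepsilon t\omega)$. Then
$$A_0-I=\Pi(\Theta-I)-b\otimes[\,y+(\Theta^*-I)(y-b)\,].$$
Since $\Theta\omega=\omega$, the range of $\Theta^*-I$ is orthogonal to $\omega$. Also $y-b=(t-1)\omega_0+O(\psi+\varepsilon)$ and $\partial_ty=\omega_0+O(\psi+\varepsilon)$.

Let $(M,\alpha,\sigma)$ stand for either of the triples
$$\big(\partial_tA_0,\ g'',\ t-\tfrac12\big),\qquad \big((A_0-I)/t,\ g'/t,\ \tfrac12(t-1)\big).$$
Both $(g/t)'$ and $g/t^2$ equal $\frac12+O(\varepsilon^2)$. So in either case $M=N-b\otimes q$, where $N=O(\varepsilon)$ has range in $b^\perp$, $N\omega=0$, and
$$q=\alpha\zeta\omega+q_\perp,\qquad q_\perp\perp\omega,\qquad q_\perp=\tfrac12\nabla\zeta+\varepsilon\sigma k(\omega_0)+O(\varepsilon\psi+\varepsilon^2).$$
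By Eq.(9),
$$\|q\|^2\le\alpha^2+\varepsilon^2\sigma^2\kappa^2-\tfrac c2\psi^4+O(\varepsilon\psi^3+\varepsilon^2\psi+\varepsilon^3).\tag{12}$$

We claim that $\|M\|^2\le\|q\|^2+O(\varepsilon^2\psi+\varepsilon^3)$. Note that $\|Mx\|^2=\langle q,x\rangle^2+\|Nx\|^2$. This proves the claim when $\psi$ exceeds a fixed small number. Otherwise $\|q\|\ge1/2$, and $\hat q=q/\|q\|$ satisfies $N\hat q=N(\hat q-\omega)=O(\varepsilon\psi+\varepsilon^2)$. For a unit vector $x$ at angle $\phi$ to $q$, we get
$$\|Mx\|^2\le\|q\|^2\cos^2\phi+O(\varepsilon^2)\sin^2\phi+2\|N\hat q\|^2\le\|q\|^2+2\|N\hat q\|^2,$$
and the claim follows.

Thus Eq.(12) also holds for $\|M\|^2$. By Young's inequality, its last two terms sum to at most $O(\varepsilon^{8/3})$. □

## CONVERGENCE BALLS

In this section the center is a zero $x^*$ of $f$ at which $\mathrm df$ is invertible. Thus $F(0)=0$ and $A(0)=I$. We first give radii valid for all $L$, and then find the optimal radius to second order.

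**Lemma 4** Let $u=\ell\omega$ with $0<\ell<1$, and let $A(t\omega)$ be 1-Lipschitz on $[0,\ell]$. Then the Newton step from $\exp\varepsilon u$ is defined. It leads to $\exp(\varepsilon u)\exp(\varepsilon(a-u))$, where $a$ is the unique solution of
$$a=\int_0^\ell\partial_tA(t\omega)\,(t\omega-a)\,\mathrm dt.\tag{13}$$
Consequently,
$$\|a\|\le\int_0^\ell\|t\omega-a\|\,\mathrm dt,\qquad \|a\|\le\rho:=\frac{\ell^2}{2(1-\ell)}.\tag{14}$$

**Proof** The map $A(u)$ is invertible because $\|A(u)-I\|<1$. The vector $a=u-A(u)^{-1}F(u)$ is determined by
$$A(u)a=\ell A(u)\omega-\int_0^\ell A(t\omega)\omega\,\mathrm dt=\int_0^\ell t\,\partial_tA(t\omega)\omega\,\mathrm dt.$$
Substituting $A(u)=I+\int_0^\ell\partial_tA(t\omega)\,\mathrm dt$ on the left gives Eq.(13). Taking norms gives Eq.(14). □

**Theorem 1** Let $f(x^*)=0$, let the radius Lipschitz condition with constant $L$ hold in $C_r(x^*)$, and let $x_0=x^*\exp u_0$ with $\|u_0\|\le r$. In each of the following cases, Eq.(1) defines a sequence $x_n=x^*\exp u_n$ that converges to $x^*$ and obeys the stated bound.

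(1) The metric is arbitrary and $r<1/(2L)$. Then $\|u_{n+1}\|\le L\|u_n\|^2/(1-L\|u_n\|)$.

(2) $\kappa=0$ and $r<2/(3L)$. Then $\|u_{n+1}\|\le L\|u_n\|^2/[2(1-L\|u_n\|)]$.

**Proof** Rescale the inner product so that $L=1$. Both bounds are contractions on the stated balls, so it is enough to treat one step from $u=\ell\omega$.

The curve $\gamma(\tau)=\exp(\tau u)\exp(\tau(a-u))$, $0\le\tau\le1$, joins $e$ to the next iterate. Its right-trivialized velocity is $E(\tau)=\mathrm e^{\tau\operatorname{ad}u}a$, and Eq.(5) gives $\|E(\tau)\|\le\mathrm e^{\kappa\ell\tau}\|a\|$. Solve $z'=\Theta(-z)E$ with $z(0)=0$. By Lemma 1, the solution persists as long as $\|z\|$ stays below $\pi$, and $\exp z=\gamma$.

Write $\Theta(-z)=I+(\operatorname{ad}z)S$, with $S$ the power series in $\operatorname{ad}z$ given by Eq.(6). Then $\Theta(-z)^*z=z+S^*k(z)$. The two summands are orthogonal, because $Sz=-z/2$. Hence, almost everywhere,
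$$\|z\|'\le\|E\|\sqrt{1+\kappa^2\|S\|^2\|z\|^2}.$$
If $\kappa=0$, this gives $\|z(\tau)\|\le\|a\|\le\rho$, which proves (2).

In case (1), $\kappa\le2$, $\kappa\ell\le1$ and $\rho<1/4$. While $\|z\|\le1/2$, Lemma 1 gives $\|\operatorname{ad}z\|\le1$, and therefore
$$\|S\|\le\tfrac12+\sum_{j\ge1}\frac{|B_{2j}|}{(2j)!}=\tfrac32-\tfrac12\cot\tfrac12<0.59.$$
It follows that $\|z(\tau)\|\le(\mathrm e-1)\sqrt{1+0.59^2}\,\rho<2\rho<1/2$. This bound thus persists up to $\tau=1$. □

**Definition 2** Let $R(L)$ be the infimum of all $r$ for which there are $f$, $x^*$ and $x_0\in C_r(x^*)$ as follows: $f(x^*)=0$, the radius Lipschitz condition with constant $L$ holds in $C_r(x^*)$, and the sequence Eq.(1) is undefined or does not converge to $x^*$.

**Theorem 2** For a fixed group and metric, as $L\to\infty$,
$$R(L)=\frac2{3L}-\frac{\kappa^2}{162(1-\ln2)L^3}+o(L^{-3}).$$
The upper bound is realized by Newton cycles of period two that lie in the ball where Eq.(3) holds.

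**Proof** Put $\eta=1-\ln2$ and $c_*=\kappa^2/(162\eta)$. Fix $\delta>0$ and let $\varepsilon$ be small.

*Step 1: the lower bound.* Let $u=\ell\omega$ with $0<\ell\le\frac23-(c_*+\delta)\varepsilon^2$, and let $a$ be as in Lemma 4. Put $m=\|a\|\le\rho\le\ell$, and let $\xi$ be the norm of the component of $a$ orthogonal to $\omega$. By Eq.(8), the next iterate has scaled logarithm
$$z=a+\tfrac\varepsilon2[u,a]+O(\varepsilon^2\xi).$$
If $m\le\ell/2$, then $\|z\|\le(1+O(\varepsilon))m\le3\ell/4$.

Otherwise $\rho>\ell/2$, so $\ell>1/2$ and $m>1/4$. Since $-\langle\omega,a\rangle\le m-\xi^2/(2m)$,
$$\|t\omega-a\|\le t+m-\frac{t\xi^2}{2m(t+m)}\le t+m-\frac{t\xi^2}{2\rho(t+\ell)}.\tag{15}$$
Insert this into Eq.(14) and use $\int_0^\ell t(t+\ell)^{-1}\mathrm dt=\eta\ell$. The result is
$$m\le\rho-\eta\xi^2/\ell\le\rho-\tfrac32\eta\xi^2.$$
Also $\langle a,[u,a]\rangle=\ell\langle a,\omega\rangle\langle k(\omega),a\rangle+O(\xi^2)\le\frac23m\kappa\xi+O(\xi^2)$. Therefore
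$$\|z\|\le\rho-\big(\tfrac32\eta+O(\varepsilon)\big)\xi^2+\big(\tfrac13\varepsilon\kappa+O(\varepsilon^2)\big)\xi\le\rho+3c_*\varepsilon^2+O(\varepsilon^3).$$
The function $\ell-\rho=3\ell(\frac23-\ell)/[2(1-\ell)]$ decreases on $[\frac12,\frac23]$, so it is at least $3(c_*+\delta)\varepsilon^2+O(\varepsilon^4)$. In both cases, then, $\|z\|\le(1-\delta\varepsilon^2)\ell$. Iterating gives $LR(L)\ge\frac23-(c_*+\delta)\varepsilon^2$.

*Step 2: choice of the cycle.* Choose $\bar\omega$ with $\|k(\bar\omega)\|=\kappa$, and set
$$\ell=\tfrac23-(c_*-\delta)\varepsilon^2,\quad y=-\frac{\varepsilon k(\bar\omega)}{18\eta},\quad p=\sqrt{\ell^2-\|y\|^2},\quad u_\pm=\pm p\bar\omega+y.$$
Then $\|u_\pm\|=\ell$. Let $v=(-u_+)\star u_-$ and $a_\pm=u_\pm\pm v$. Since $u_\pm\star(a_\pm-u_\pm)=u_\mp$, we obtain a cycle if $a_\pm$ solves Eq.(13) for $u=u_\pm$. By Eq.(8),
$$a_\pm=\mp p\bar\omega+y\mp\varepsilon p[\bar\omega,y]+O(\varepsilon^3)=-u_\pm+2y+O(\varepsilon^2).$$

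Fix a sign, and write $a=a_\pm$ and $\omega_0=u_\pm/\ell$. With $m$ and $\xi$ defined relative to $\omega_0$, the last display gives
$$m=\ell-6c_*\varepsilon^2+O(\varepsilon^3),\qquad \xi=\frac{\varepsilon\kappa}{9\eta}+O(\varepsilon^2).$$
As $\langle a,\omega_0\rangle<0$, the first inequality in Eq.(15) is an equality up to $O(\xi^4)$. Hence
$$\int_0^\ell\|t\omega_0-a\|\,\mathrm dt-m=\tfrac12\ell^2-(1-\ell)m-\tfrac12\eta\xi^2+O(\varepsilon^3)=\delta\varepsilon^2+O(\varepsilon^3).$$
Thus $\theta:=m/\int_0^\ell\|t\omega_0-a\|\,\mathrm dt$ equals $1-\frac32\delta\varepsilon^2+O(\varepsilon^3)$. For $0\le t\le T=7/10$, put
$$b=-\frac am,\qquad n(t)=\frac{t\omega_0-a}{\|t\omega_0-a\|},\qquad A_*(t)=I-\theta\, b\otimes\int_0^tn(\tau)\,\mathrm d\tau.$$
Then $\|A_*'\|=\theta<1$, and $a$ solves Eq.(13) whenever $A(t\omega_0)=A_*(t)$. It remains to realize $A_*$ by a map satisfying Eq.(3).

*Step 3: the values on the ray.* Apply Lemma 3 with $g''=\theta\langle n,\omega_0\rangle$. This choice gives $A_0(t\omega_0)\omega_0=A_*(t)\omega_0$. Since $g''^2=\theta^2(1-\xi^2/\|t\omega_0-a\|^2)$, Eq.(10) becomes
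$$\|\partial_tA_0\|^2\le1-3\delta\varepsilon^2-\varepsilon^2\kappa^2\Big[\frac1{81\eta^2(t+\frac23)^2}-(t-\tfrac12)^2\Big]+o(\varepsilon^2).$$
The bracket is positive, because $(t+\frac23)|t-\frac12|\le\frac13<1/(9\eta)$ on $[0,T]$. So $\sup\|\partial_tA_0\|<1$ for small $\varepsilon$. Fix such an $\varepsilon$.

*Step 4: the transverse derivative on the ray.* Put
$$\Delta(t)=[A_*(t)-A_0(t\omega_0)]\Phi(\varepsilon t\omega_0).$$
This is smooth in $t$, with $\Delta(0)=0$ and $\Delta(t)\omega_0=0$.

Given a small $\mu>0$, take a smooth function $\chi$ on the sphere, with values in $[0,1]$, equal to $1$ near $\omega_0$, supported in $\psi\le\mu$, and satisfying $\psi\|\nabla\chi\|\le\mu$. This standard logarithmic cut-off exists because $\int_0^\mu\mathrm d\psi/\psi=\infty$. Define
$$F(t\omega)=F_0(t\omega)+t\chi(\omega)\Delta(t)\omega.$$
Then
$$F'-F_0'=\chi\Delta+(\Delta\omega)\otimes\nabla\chi+t\chi\,(\Delta'\omega)\otimes\omega.$$
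Thus $F$ is $C^1$, $F'(0)=I$ and $A(t\omega_0)=A_*(t)$. The vectors $\Delta\omega$, $\Delta'\omega$ and $\Delta''\omega$ are $O(\psi)$. Hence, as $\mu\to0$,
$$\partial_tA(t\omega)=(1-\chi)\,\partial_tA_0(t\omega)+\chi A_*'(t)+O(\mu).$$
For small $\mu$ this has norm less than $1$.

Finally, $F(w)=w$ outside the cone $\psi<\pi/3$, and the closed cones for the two signs meet only at $0$. We may therefore make both modifications at once. The resulting $f$ satisfies Eq.(3) in $C_{0.69\varepsilon}(e)$, and Eq.(1) exchanges the distinct points $\exp\varepsilon u_\pm$. Hence $LR(L)\le\frac23-(c_*-\delta)\varepsilon^2$. Since $\delta$ is arbitrary, the theorem follows. □

**Remark 1** By Theorems 1 and 2, $R(L)\ge2/(3L)$ for all $L$ if and only if the metric is bi-invariant. Bi-invariance was already used to improve local estimates on compact groups, under other hypotheses, in (Li *et al.*, 2009; He *et al.*, 2013b). The main point here is the converse. A connected Lie group has a bi-invariant metric only if it is the product of a compact group and a vector group (Milnor, 1976). On every other group, no choice of inner product makes Theorem 1 of (Wang and Li, 2007) true.

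## UNIQUENESS BALLS

Now the center $x_0$ need not be a zero. Put $\beta=\|\mathrm df_{x_0}^{-1}f(x_0)\|$, and assume that $\lambda=L\beta\le1/2$. The zeros of $h(t)=Lt^2/2-t+\beta$ are
$$r_1=(2-s)/L,\qquad r_2=s/L,\qquad\text{where } s=1+\sqrt{1-2\lambda}.$$
We treat first the balls $C_r(x_0)$ and then the larger balls $B(x_0,r)$.

**Theorem 3** Let $r>0$, with $r_1\le r<r_2$ if $\lambda<1/2$ and $r=r_1$ if $\lambda=1/2$. If the center Lipschitz condition with constant $L$ holds in $C_r(x_0)$, then $f$ has exactly one zero in $C_r(x_0)$, and this zero lies in $C_{r_1}(x_0)$.

**Proof** Rescale so that $L=1$. Integration along rays gives
$$\|F(u)-F(0)-u\|\le\|u\|^2/2,\qquad\|u\|\le r.\tag{16}$$
A zero $u$ in this ball therefore satisfies $h(\|u\|)\ge0$, and so $\|u\|\le r_1$. This settles the case $\beta=0$, and we assume $\beta>0$. By Eq.(16), $u-F(u)$ maps the ball $\|u\|\le r_1$ into itself. Brouwer's theorem provides a zero.

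Let $\Omega=\{\|u\|<r_1\}$, and recall that $r_1\le1$. For $u\in\Omega$, Eq.(2) makes $A(u)$ invertible, and Lemma 1 gives $\|\operatorname{ad}u\|<2$. So $F'(u)=A(u)\Phi(u)$ is invertible, and by continuity its determinant is positive.

For $0<\delta<1$, Eq.(16) gives $\|F(u)-\delta F(0)-u\|<r_1$ on $\partial\Omega$. Hence $F-\delta F(0)$ has Brouwer degree one on $\Omega$. As every zero counts positively, it has exactly one zero $u_\delta$ there.

It suffices to show that each zero $u$ of $F$ in $\overline\Omega$ equals $\lim_{\delta\to0}u_\delta$. For $u\in\Omega$ this follows from the inverse function theorem. If $u=r_1\omega$, then
$$r_1\omega=-F(0)-\int_0^{r_1}(A(t\omega)-I)\omega\,\mathrm dt,\qquad r_1=\beta+\int_0^{r_1}t\,\mathrm dt.$$
Taking the inner product with $\omega$ forces $F(0)=-\beta\omega$ and $(A(t\omega)-I)\omega=-t\omega$. Thus $F(t\omega)=(h(t)/\beta)F(0)$. Consequently $u_\delta=t_\delta\omega$ with $h(t_\delta)=\delta\beta$, and $u_\delta\to u$. □

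**Definition 3** For $0\le\lambda<1/2$, let $U(\lambda,L)$ be the infimum of all positive $r\ge r_1$ for which some $f$ with $L\beta=\lambda$ satisfies Eq.(4) and has two zeros in $B(x_0,r)$.

**Theorem 4** Fix the group, the metric and $\lambda\in[0,1/2)$.

(1) If $\kappa=0$, then $U(\lambda,L)\ge r_2$ for every $L$.

(2) If $\lambda>3/8$, then $U(\lambda,L)\ge r_2$ for all sufficiently large $L$.

(3) If $\lambda\le3/8$, then, as $L\to\infty$,
$$U(\lambda,L)=r_2-\frac{s^2(2s-3)}{48(s-1)}\,\frac{\kappa^2}{L^3}+o(L^{-3}).$$
In particular, if $\kappa>0$ and $\lambda<3/8$, then $U(\lambda,L)<r_2$ for all sufficiently large $L$.

**Proof** Assertion (1) follows from Theorem 3, since then $B(x_0,r)=C_r(x_0)$. For the rest, put
$$p(t)=\frac{t(1-t)^2}8+\frac{t^3}{24},\qquad P=\int_0^sp(t)\,\mathrm dt=\frac{s^2}{16}-\frac{s^3}{12}+\frac{s^4}{24},$$
$$\Gamma=\frac P{s-1}-\frac{s^3}{24}=\frac{s^2(3-2s)}{48(s-1)}.$$
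Note that $\Gamma>0$ exactly when $\lambda>3/8$. Fix $\delta>0$ and let $\varepsilon$ be small.

*Step 1: location of a second zero.* Suppose that $r_1\le r<r_2$, and that $f$ satisfies Eq.(4) and has two zeros in $B(e,r)$. By Theorem 3, one of them lies outside $C_{r_1}(e)$. Write it as $\exp(\varepsilon\ell\omega)$ with $2-s<\ell\le3$, and put $k=k(\omega)$.

The function $d(e,\exp u)^2$ is smooth near $0$ and equals $\|u\|^2+O(\|u\|^3)$. Hence the gradient of $D$ is $w/\|w\|+O(\varepsilon)$ for bounded $w\ne0$. So $D$ increases along the segment from $0$ to $\ell\omega$, and Eq.(4) applies on this segment. Integrating gives $\ell\le\lambda+\ell^2/2$, whence $\ell\ge s$. Since $D(\ell\omega)<s$, Lemma 2 yields
$$\ell=s+O(\varepsilon^2\|k\|^2).\tag{17}$$

*Step 2: integration along a bent path.* Let
$$w(t)=t(\omega+\varepsilon\vartheta(t)k),\qquad \vartheta'(t)=\frac{t-1}{2(t+\mu)},\qquad\vartheta(\ell)=0,$$
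where $\mu=\mu(\delta)>0$ is so small that
$$\int_0^3\frac t2\Big(t\vartheta'+\frac{1-t}2\Big)^2\mathrm dt\le\delta.\tag{18}$$
This path also joins $0$ to $\ell\omega$, and $D$ increases along it. So Eq.(4) again applies.

Let $\nu=\Phi(\varepsilon w)w'$. Since $[w,w']=\varepsilon t^2\vartheta'[\omega,k]$,
$$\nu=\omega+\varepsilon(t\vartheta)'k-\tfrac12\varepsilon^2t^2\vartheta'[\omega,k]+[w,O(\varepsilon^3\|k\|)].$$
We have $\langle\omega,[\omega,k]\rangle=\|k\|^2$, $(\operatorname{ad}w)^*\omega=O(\|k\|)$ and $k(w/\|w\|)=k+O(\varepsilon\|k\|)$. Put $K=\varepsilon^2\|k\|^2$. Using Lemma 2 in the last line, we obtain
$$\begin{aligned}
\langle\omega,\nu\rangle&=1-\tfrac12Kt^2\vartheta'+O(\varepsilon K),\\
\|\nu\|&=\langle\omega,\nu\rangle+\tfrac12K[(t\vartheta)']^2+O(\varepsilon K),\\
D(w)&=t+K\big(\tfrac12t\vartheta^2-\tfrac1{24}t^3\big)+O(\varepsilon K).
\end{aligned}$$

Now $F(\ell\omega)-F(0)=\int_0^\ell A(w)\nu\,\mathrm dt$ has norm $\lambda$. Moreover,
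$$t[(t\vartheta)']^2+t\vartheta^2=(t^2\vartheta^2)'+t^3\vartheta'^2,$$
and $t^2\vartheta^2$ vanishes at both endpoints. Therefore
$$\begin{aligned}
\lambda&\ge\int_0^\ell\big(\langle\omega,\nu\rangle-D(w)\|\nu\|\big)\,\mathrm dt\\
&=\ell-\frac{\ell^2}2+K\int_0^\ell\Big[p(t)-\frac t2\Big(t\vartheta'+\frac{1-t}2\Big)^2\Big]\mathrm dt+O(\varepsilon K).
\end{aligned}$$
As $\lambda=s-s^2/2$, Eqs.(17) and (18) give $(s-1)(\ell-s)\ge K(P-\delta+O(\varepsilon))$. By Lemma 2,
$$Lr\ge D(\ell\omega)\ge s+K\Big(\Gamma-\frac\delta{s-1}+O(\varepsilon)\Big).\tag{19}$$

If $\Gamma>0$, choose $\delta<(s-1)\Gamma$. Then Eq.(19) contradicts $Lr<s$ for small $\varepsilon$, which proves (2). If $\Gamma\le0$, then Eq.(19) and $K\le\varepsilon^2\kappa^2$ give the lower bound in (3).

*Step 3: a map with two zeros.* Choose $\omega_0$ with $\|k(\omega_0)\|=\kappa$. Apply Lemma 3 with $T=3$, $b=\omega_0$ and
$$g'(t)=t-\varepsilon^2(\kappa^2p(t)+\delta t).$$
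By Eq.(11) and Lemma 2, for every $\omega$ and $0\le t\le3$,
$$\|A_0(t\omega)-I\|\le t\Big[1-\varepsilon^2\Big(\frac{\kappa^2t^2}{24}+\delta\Big)+o(\varepsilon^2)\Big]\le D(t\omega).$$
Hence $F=F_0-\lambda\omega_0$ defines a map $f$ with $L\beta=\lambda$ that satisfies Eq.(4) in $B(e,5\varepsilon/2)$.

On the ray, $F(t\omega_0)=(t-g(t)-\lambda)\omega_0$. This vanishes at a point of $[0,1)$, and again at
$$\ell=s+\varepsilon^2\,\frac{\kappa^2P+\delta s^2/2}{s-1}+O(\varepsilon^4).$$
By Lemma 2,
$$LU(\lambda,L)\le D(\ell\omega_0)=s+\varepsilon^2\Big(\kappa^2\Gamma+\frac{\delta s^2}{2(s-1)}\Big)+O(\varepsilon^3).$$
Since $\delta$ is arbitrary, this is the upper bound in (3). □

**Remark 2** For $\kappa>0$, Theorem 4 does not decide whether $U(\lambda,L)\ge r_2$ at $\lambda=3/8$, where the second term vanishes. Nor does it cover small $L$.

**Example 1** Let $G=SE(3)$. Its Lie algebra is $\mathbb R^3\times\mathbb R^3$, with
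$$[(a,v),(a',v')]=(a\times a',\ a\times v'-a'\times v).$$
For the standard inner product, $k(a,v)=(0,v\times a)$, so $\kappa=1/2$. Theorems 2 and 4 give
$$R(L)=\frac2{3L}-\frac1{648(1-\ln2)L^3}+o(L^{-3}),\qquad U(0,L)=\frac2L-\frac1{48L^3}+o(L^{-3}).$$
On this group, for all large $L$, the radius condition thus allows a Newton cycle strictly inside $C_{2/(3L)}(x^*)$, and Eq.(4) allows a second zero at distance less than $2/L$ from $x^*$. By contrast, the Frobenius inner product on $SO(N)$, used in the example of Wang and Li (2007), has $\kappa=0$. There both classical radii hold for every $L$.
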